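# Safe Pose Synchronization with Time-Delayed Information: A Speed–Accuracy Limit for All Six-Joint Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a limit is established on how closely a robot with six revolute joints can follow the full pose of a human hand. The hand moves at speed at most $V$ in a workcell consisting of a unit ball of positions and all orientations. It is observed with delay $T$, and the joint speed is at most $K\ge V$. No rank condition is placed on the Jacobian. The main result is a quantitative gimbal lock theorem: there is an absolute constant $c>0$ such that, for every arm geometry, some smooth hand motion forces a pose error of at least $cV/K$, even if the motion is known in advance. A matching controller shows that the optimal safety margin, when it is below $\pi$, is $VT+\Theta(E_\infty+V/K)$, where $E_\infty$ is the error that remains with no delay and unlimited joint speed. The implied constants are absolute but are not computed. The term $E_\infty$ is positive for almost every arm, and it vanishes for an orthogonal spherical wrist whose center can be placed continuously over the ball. The upper bounds assume unlimited joint rotation and exact measurements, and they can be approached when the kinematics and dynamics are unknown.

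## I. Introduction

A robot that carries a load with a person must follow both the position and the orientation of the person's hand. The path is chosen by the person, so it cannot be planned around the singularities of the arm, and it is reported late by the sensor. Safety requires the error at the current time to stay within a prescribed margin. In this paper, the margins that a six-joint arm can guarantee are studied over all arm geometries and all controllers.

Bhattacharya, Guthikonda and Dani [1] formulate safe task space synchronization with delayed human information and propose an adaptive barrier Lyapunov controller for the end-effector position. Like earlier work on uncertain kinematics [2], their design stays away from singularities: the Jacobian is assumed to be square with a bounded inverse. This assumption cannot be kept when all orientations are required. Gottlieb [3] shows that the orientation map of a revolute arm has singularities and no continuous inverse, and Baker and Wampler [4] derive obstructions to exact tracking algorithms; see [5] for a survey. These results cover all geometries but give no lower bound on the error of a speed-limited robot. Quantitative studies treat particular wrists [6]–[8], or particular remedies such as damping [9], time scaling [10] and continuation [11]. Paths that a nonredundant arm cannot follow exactly are studied in [12], [13], and generic singularities in [14]. However, these works leave open whether a well-chosen geometry, combined with small deliberate deviations from the path, can make the cost of singularities negligible.

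The contribution of this work is to show that it cannot. Every six-joint arm incurs an error of at least $cV/K$ for $K\ge V$, with one constant for all geometries (Theorem 1). Singularities therefore cost at least as much as an additional delay of order $1/K$, which no prediction can remove. The bound extends to prismatic joints, five-axis machines, and closed linkages with a smooth six-dimensional configuration space. A matching upper bound is given in Theorem 2 and is realized without a robot model in Theorem 3. Theorem 4 shows that almost every arm also has an error floor that no joint speed can remove.

The main difficulty is that singular sets can have structure at arbitrarily small scales as the geometry varies. The proof of Theorem 1 does not classify them. Instead, it places a random network of hand motions along which even an approximate follower has no choice of inverse kinematic branch. A robot that followed the whole network would produce a multivalued inverse of the orientation map, which is excluded by homology.

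## II. Kinematic and Dynamic Model

### A. Joint Space Robot Dynamics

The robot is a rigid serial arm with six revolute joints. Its configuration $\theta$ lies in the flat torus $\mathbb T^6=(\mathbb R/2\pi\mathbb Z)^6$ and satisfies

$$M(\theta)\ddot\theta+F(\theta,\dot\theta)=\tau. \tag{1}$$

Here $M$ is smooth, symmetric and positive definite, and the locally Lipschitz function $F$ collects the Coriolis, friction and gravity terms. Joint limits and collisions are not modeled. All lower bounds remain valid if they are added.

**Assumption 1.** The robot starts at rest at $\theta_0$. Its joint angles, joint velocities and end-effector pose are measured exactly and without delay.

### B. Forward Kinematics and Human Motion

Poses belong to the direct product group $X=\mathbb R^3\times SO(3)$, with identity $\mathbf 1$, Haar measure $\mu$, and bi-invariant metric

$$d\big((p,R),(p',R')\big)=\max\{|p-p'|,\ \angle(R,R')\},$$

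where $\angle\in[0,\pi]$ is the angle of the relative rotation. Open balls are denoted by $B(x,\rho)$. The workcell is

$$W=\{p:|p-p_c|\le1\}\times SO(3).$$

Thus the radius of the cell is the unit of length. The size and location of the arm are arbitrary. Its forward kinematics is $h=(p,R):\mathbb T^6\to X$, and $h(\theta_0)\in W$.

**Assumption 2.** The hand pose $y:[-T,\infty)\to X$ is $V$-Lipschitz, with $y(-T)=h(\theta_0)$. The robot observes $y_T(t)=y(t-T)$ for $t\ge0$.

The first two properties below follow from the product of exponentials formula.

**Property 1.** Each entry of $h$ is a linear combination of the $3^6$ products $\prod_i f_i(\theta_i)$, where $f_i\in\{1,\cos,\sin\}$.

**Property 2** ([3], [5, Lemma 3.6])**.** The orientation map $R$ is homotopic to a map into a circle, as is seen by turning all joint axes until they are parallel. Hence it induces zero on third homology and cohomology. It is also $3$-Lipschitz, since $\sum_i|\dot\theta_i|\le3|\dot\theta|$.

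Regard $\mathbb T^6$ and $X$ as algebraic subsets of $\mathbb R^{12}$. A semialgebraic set has *bounded format* if it is defined by a first-order formula whose length and degrees are bounded by an absolute constant. Its coefficients are unrestricted. By Property 1, the graph of $h$ has bounded format.

**Property 3** ([15], [16, Chs. 4–5])**.** The following hold with constants that depend only on the format.

- (a) A finite set has at most $N$ points.
- (b) For $0<\varepsilon\le\rho$, the part of a set of dimension at most five that lies in a ball of radius $\rho$ is covered by $C(\rho/\varepsilon)^5$ balls of radius $\varepsilon$.
- (c) Two points in one component of a subset of $\mathbb T^6$ are joined within that subset by a path of length at most $\ell$.

Below, $N\ge1$ is the constant for the finite fibers of $h$, and $\ell$ is the constant for preimages of balls under $h$. Neither depends on the arm. The letter $C$ denotes absolute constants. If $Z\subset X$ has bounded format and measure zero, then $\dim Z\le5$, and (b) gives

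$$\mu\{v\in B(x,\rho):d(v,Z)<\varepsilon\}\le C\varepsilon\rho^5,\qquad 0<\varepsilon\le\rho\le1. \tag{2}$$

## III. Safe Synchronization with Time-Delayed Information

### A. Error System and Objective

As in [1], the errors with respect to the current and delayed hand are distinguished:

$$e(t)=d\big(h(\theta(t)),y(t)\big),\qquad e_T(t)=d\big(h(\theta(t)),y_T(t)\big).$$

A *controller of rate $K$* assigns to $y_T$ a $K$-Lipschitz joint trajectory starting at $\theta_0$, such that $\theta|_{[0,t]}$ depends only on $y_T|_{[0,t]}$. It may know the model, use memory, and depend discontinuously on the data.

*Safe Synchronization Objective:* Call a time $t\ge0$ *active* if $y_T([0,t])\subset W$. A controller is *safe with margin $r$* if $e(t)\le r$ at every active time, for every hand motion satisfying Assumption 2. Safety is thus required until the sensor reports that the hand has left the cell.

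Let $E(K)$ be the infimum of the bounds on $e_T$ at active times that controllers of rate $K$ can guarantee. It is independent of $T$ and nonincreasing in $K$. Define $E_\infty=\lim_{K\to\infty}E(K)$. By rescaling time, $E_\infty$ depends only on the arm, $W$ and $\theta_0$.

**Lemma 1.** *For $r<\pi$, a controller is safe with margin $r$ if and only if it guarantees $e_T\le r-VT$ at active times.*

*Proof.* Sufficiency is the triangle inequality. Conversely, suppose $e_T(t)>r-VT$ at an active time. The hand motion on $(t-T,t]$ can be changed without changing $\theta(t)$. Take the component, position or orientation, that attains $e_T(t)$, and move it directly away from the corresponding component of $h(\theta(t))$ at speed $V$. In the orientation case, stop if the angle reaches $\pi$. Then $e(t)\ge\min\{\pi,e_T(t)+VT\}>r$. ∎

### B. Robot Motion Along a Segment

To keep all sets semialgebraic, hand motions are built from the Cayley map. For $\xi=(\xi_p,\xi_R)\in\mathbb R^3\times\mathbb R^3$, put $\|\xi\|=\max\{|\xi_p|,|\xi_R|\}$ and

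$$\operatorname{cay}(\xi)=\Big(\xi_p,\ \big(I+\tfrac12[\xi_R]_\times\big)\big(I-\tfrac12[\xi_R]_\times\big)^{-1}\Big).$$

The second component is the rotation about $\xi_R$ through the angle $2\arctan(|\xi_R|/2)$.

A *segment* is a curve $\gamma(s)=\operatorname{cay}(s\xi)v$, $s\in[a,b]$, with $v\in X$. Associate with it the map

$$\Psi:\mathbb T^6\times[a,b]\to X,\qquad \Psi(\theta,s)=\gamma(s)^{-1}h(\theta).$$

For $0<\varepsilon<1$, the segment is *$\varepsilon$-regular* if every point of $B(\mathbf 1,\varepsilon)$ is a regular value of $\Psi$, $\Psi(\cdot,a)$ and $\Psi(\cdot,b)$. Such a segment may still cross singular values of $h$.

A *sheet at $x$* is a component of $h^{-1}(B(x,\varepsilon))$. Sheets $S$ at $\gamma(a)$ and $S'$ at $\gamma(b)$ are *linked* if $S\times\{a\}$ and $S'\times\{b\}$ lie in one component of

$$\Omega=\{(\theta,s):d(h(\theta),\gamma(s))<\varepsilon\}.$$

**Lemma 2.** *Let $\gamma$ be $\varepsilon$-regular.*

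1. *Each sheet at an endpoint $x$ contains exactly one point of $h^{-1}(x)$. In particular, there are at most $N$ such sheets.*
2. *Each sheet at either endpoint is linked to at most one sheet at the other.*
3. *If the hand traverses $\gamma$ in either direction while the robot moves continuously with error less than $\varepsilon$, then the robot's initial and final sheets are linked.*

*Proof.* The map $\Psi:\Omega\to B(\mathbf 1,\varepsilon)$ is proper and is a submersion on both $\Omega$ and $\partial\Omega$. By Ehresmann's theorem it is a fiber bundle. Since the ball is contractible,

$$\Omega\cong B(\mathbf 1,\varepsilon)\times\Gamma,\qquad \Gamma=\Psi^{-1}(\mathbf 1).$$

The fiber $\Gamma$ is a compact, possibly empty, manifold of dimension $7-6=1$. The sheets correspond to its boundary points, which proves (1). Each component of $\Gamma$ is a circle or an arc, and so has at most two boundary points. This proves (2). In (3), the robot configuration and the segment parameter together trace a path in $\Omega$. ∎

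Part (2) is where the absence of redundancy is used.

### C. Lower Bound for All Arms

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every six-joint revolute arm and all $V,K>0$, there is a smooth hand motion $y:[0,t_1]\to W$ such that every $K$-Lipschitz trajectory $\theta:[0,t_1]\to\mathbb T^6$ satisfies*

$$\max_{t}\ d\big(h(\theta(t)),y(t)\big)\ \ge\ c\min\{1,V/K\}. \tag{3}$$

*The linear and angular speeds of $y$ are at most $V$, and its linear and angular accelerations are at most $4V^2$. It starts and ends at rest at the same pose.*

**Remark 1.** The trajectory in (3), including its initial configuration, may be chosen with full knowledge of $y$. Repeating the motion shows that (3) also bounds $\limsup_{t\to\infty}e(t)$ from below, so it limits ultimate bounds as well as transient ones. The bound on the hand's acceleration does not grow with $K$.

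The topological input is the following lemma, proved in Appendix A. Set $\eta=1/(42N)$.

**Lemma 3.** *Take a triangulation of $SO(3)$ with simplices of diameter at most $3\eta$, and an $m$-fold covering of its $1$-skeleton, where $1\le m\le N$. It is impossible to assign points $\vartheta(\tilde u)\in\mathbb T^6$ to the vertices of the covering so that both of the following hold:*

- *$\angle(R(\vartheta(\tilde u)),u)\le3\eta$ whenever $\tilde u$ lies over $u$;*
- *the points assigned to adjacent vertices are at distance at most $3\eta$.*

*Proof of Theorem 1.* The case $K<V$ follows from the case $K=V$, so assume $K\ge V$. Put

$$\rho=\frac{\eta V}{10K},\qquad \varepsilon=\frac{\rho}{L},$$

where the absolute constant $L\ge1$ is chosen in Step 1. It is shown that the error cannot remain below $\varepsilon$, which gives (3) with $c=\eta/(10L)$.

*Step 1: A network of regular segments.* Choose a maximal $\rho$-separated set $\{R_i\}\subset SO(3)$. Let $\mathcal G$ be the graph that joins $i\ne j$ when $\angle(R_i,R_j)\le3\rho$. It is connected, and a volume comparison bounds its degrees by an absolute constant. Choose poses $v_i$ independently and uniformly in $B((p_c,R_i),\rho)$. They are almost surely distinct.

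For an edge $\{i,j\}$ with $i<j$, the distance $d(v_i,v_j)$ is less than $5\rho$. Hence

$$g=v_jv_i^{-1}=\operatorname{cay}(\lambda\xi),\qquad \|\xi\|=1,\qquad 0<\lambda\le10\rho.$$

Let $\gamma_{ij}(s)=\operatorname{cay}(s\xi)v_i$. Its restrictions to $[-\frac12,0]$, $[0,\lambda]$ and $[\lambda,\frac12]$ are three segments in $W$. The middle one joins $v_i$ to $v_j$. The outer ones will let the hand accelerate and brake.

Cut $\mathbb T^6$ into cubes of diameter at most $\eta$ by a fixed family of hypersurfaces $\{\theta_k=\text{const}\}$, and let $Z_0$ be their image under $h$. This set has bounded format and measure zero. If $d(v_i,Z_0)\ge\varepsilon$, then each sheet at $v_i$ lies in one cube.

Call an edge *bad* if one of its two poses is at distance less than $\varepsilon$ from $Z_0$, or if one of its three segments is not $\varepsilon$-regular. By (2), the first possibility has probability at most $C\varepsilon/\rho$.

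For the second, fix $g$, and hence $\xi$ and $\lambda$. Let $Z_g$ consist of the critical values of

$$(\theta,s)\mapsto\operatorname{cay}(s\xi)^{-1}h(\theta),\qquad |s|\le\tfrac12,$$

and of its restrictions to $s=-\frac12,0,\lambda,\frac12$. This set has bounded format, and it has measure zero by Sard's theorem. The map $\Psi$ is the displayed map followed by left multiplication by $v_i^{-1}$. Therefore all three segments are $\varepsilon$-regular if $d(v_i,Z_g)\ge\varepsilon$.

The change of variables $(v_i,v_j)\mapsto(v_i,g)$ preserves $\mu\times\mu$. By (2) and Fubini's theorem, the second possibility has probability at most

$$\frac{\mu(B(\mathbf 1,5\rho))\cdot C\varepsilon\rho^5}{\mu(B(\mathbf 1,\rho))^2}\le \frac{C'\varepsilon}{\rho}.$$

Thus each edge is bad with probability at most $C/L$.

The Lovász local lemma [17] states that finitely many events, each of probability at most $q$ and each mutually independent of all but $D$ others, are all avoided with positive probability if $3q(D+1)\le1$. The event for an edge depends only on its two poses, so $D$ is bounded by an absolute constant. Fix $L$ large enough for the lemma to apply, and fix distinct poses $v_i$ with no bad edge.

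*Step 2: The graph of sheets.* Define a graph $\tilde{\mathcal G}$ whose vertices over $i$ are the sheets at $v_i$. Over an edge $\{i,j\}$, join two sheets if they are linked along the middle segment and their distance in $\mathbb T^6$ is at most $\eta$. By Lemma 2, a vertex over $i$ has at most one edge over each edge at $i$. Call the vertex *deficient* if one of these edges is missing.

Every component of $\tilde{\mathcal G}$ contains a deficient vertex. Suppose that some component does not. It is then an $m$-fold covering of $\mathcal G$, with $1\le m\le N$.

Triangulate $SO(3)$ with simplices of diameter at most $\rho$, and assign to each vertex $u$ an index $i(u)$ with $\angle(u,R_{i(u)})\le\rho$. Adjacent vertices receive equal or adjacent indices. The covering therefore pulls back to the $1$-skeleton, with the identity matching used when the indices are equal.

To a sheet over $u$, assign its unique point $\vartheta$ with $h(\vartheta)=v_{i(u)}$. Then $\angle(R(\vartheta),u)\le2\rho\le3\eta$. Since sheets have diameter at most $\eta$, the points of adjacent vertices are within $3\eta$. This contradicts Lemma 3.

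*Step 3: A walk with no lift.* Fix a vertex $i_0$ of $\mathcal G$. A walk from $i_0$ has at most one lift from each of the at most $N$ vertices over $i_0$.

Start with the empty walk. If the current walk has a lift, continue that lift to a deficient vertex. Append the projection of this continuation to the walk, followed by the edge of $\mathcal G$ that has no lift there. The number of lifts strictly decreases. After at most $N$ rounds the walk has no lift. Finally, extend it to a closed walk.

*Step 4: The hand motion.* For $i<j$, execute a step from $i$ to $j$ along $\gamma_{ij}$ by moving the parameter as follows:

$$0\ \longrightarrow\ -\tfrac12\ \longrightarrow\ \tfrac12\ \longrightarrow\ \lambda .$$

Stop at each of these four values, and use $\dot s=V$ on $[0,\lambda]$ during the forward pass. Execute a step from $j$ to $i$ by reversing time.

Since $\lambda\le\frac14$, this can be done smoothly with $|\dot s|\le V$ and $|\ddot s|\le3V^2$, and with all derivatives vanishing at the stops. For $|s|\le\frac12$, the first and second derivatives of the rotation angle with respect to $s$ are bounded by $1$ and $\frac14$. The stated speed and acceleration bounds follow. Let $y$ execute the walk from Step 3.

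Suppose that a $K$-Lipschitz trajectory follows $y$ with error less than $\varepsilon$, and begins a step in a sheet $S$. By Lemma 2, it is again in $S$ after the hand travels out and back along the first outer segment. It then passes to a sheet $S'$ linked to $S$ along the middle segment. This takes time $\lambda/V$, so

$$\operatorname{dist}(S,S')\le K\lambda/V\le\eta.$$

After the excursion along the other outer segment, it is again in $S'$. Hence every step lifts to an edge of $\tilde{\mathcal G}$, and the whole walk has a lift. This contradicts Step 3. ∎

**Corollary 1.** *The bound (3) also holds in the following cases.*

1. *Serial arms with at most six joints, each revolute or prismatic with finite stroke. Here $K$ bounds only the revolute rates, the prismatic motion need only be continuous, and $c$ is absolute.*
2. *Such arms with at most five joints, when the error measures only position and the direction of a tool axis. Again $c$ is absolute.*
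3. *Linkages with $n$ revolute joints whose configurations form a smooth compact semialgebraic six-manifold $Q\subset\mathbb T^n$ without boundary, and whose end effector is connected to the base by a chain of these joints. Here $K$ also bounds the passive rates, and $c$ depends only on $n$ and the format of $Q$.*

*Proof.* (1) Adding joints can only help the robot, so assume there are six. Write each prismatic displacement as $a_k+b_k\sin\theta_k$. Every continuous displacement history is represented by a continuous $\theta_k$, and Properties 1 and 2 still hold. In Steps 2 and 4, measure distances in the revolute coordinates only. When applying Lemma 3, set the other coordinates of $\vartheta$ to zero, which does not change $R(\vartheta)$.

(2) Append a virtual revolute joint about the tool axis. Suppose the direction error is at most $1$, and let $U(t)$ be the shortest rotation from the hand's tool direction to the robot's. Its angular speed is at most $C(K+V)$. Choose the virtual angle so that the robot's orientation is $U(t)$ times the hand's. The pose error then equals the original error, and the revolute rates are at most $C'(K+V)$. Apply (1) with this rate.

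(3) Replace $\mathbb T^6$ by $Q$ in Lemma 2 and by $\mathbb T^n$ in Lemma 3. Decrease $\eta$ to account for the Lipschitz constant $\sqrt n$ of $R$. Choose the cutting hypersurfaces in Step 1 to meet $Q$ in dimension at most five, which excludes only finitely many levels. The rest of the proof is unchanged. ∎

### D. Synchronization Control

**Theorem 2.** *There are absolute constants $c,C>0$ such that, under Assumptions 1 and 2, every six-joint revolute arm satisfies*

$$\max\Big\{E_\infty,\ \frac{cV}{K}\Big\}\le E(K)\le E_\infty+\frac{CV}{K},\qquad K\ge V. \tag{4}$$

*A margin $r<\pi$ can be guaranteed at rate $K$ if $r>VT+E(K)$, and cannot be guaranteed if $r<VT+E(K)$.*

*Proof.* The last statement follows from Lemma 1. The lower bound in (4) follows from monotonicity and Theorem 1, after the hand is first moved within $W$ to the start of the motion in that theorem.

For the upper bound, let $\varepsilon>E_\infty$. Some controller of finite, possibly very large, rate guarantees $e_T\le\varepsilon$. Run it as a virtual robot with trajectory $\vartheta$, and put $\Delta=\ell/K$ and $t_k=k\Delta$. If $t_{k+1}$ is active, then during $[t_k,t_{k+1}]$ the virtual robot stays in

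$$Q_k=\{\theta:d(h(\theta),y_T(t_k))\le\varepsilon+V\Delta\}.$$

By Property 3(c), a path of length at most $\ell$ in $Q_k$ joins $\vartheta(t_k)$ to $\vartheta(t_{k+1})$.

The real robot rests until $t_1$ and traverses this path during $[t_{k+1},t_{k+2}]$. It stops if $t_{k+1}$ is not active. This controller is causal and has rate $K$. Since $y_T$ moves by at most $2V\Delta$ during $[t_k,t_{k+2}]$, it guarantees $e_T\le\varepsilon+3\ell V/K$. Let $\varepsilon\downarrow E_\infty$. ∎

As in [1], the kinematics and dynamics may be unknown. Under exact measurements, the resulting loss is arbitrarily small. The construction combines interpolation with funnel control [18].

**Theorem 3.** *Fix $V,K,W$, and let Assumptions 1 and 2 hold. For each $\delta\in(0,1)$, there is a causal torque law, using no prior knowledge of $h$, $M$ or $F$, for which the torque in (1) is bounded, $|\dot\theta|\le K+2\delta$, and*

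$$e(t)\le VT+E(K)+C_h\delta$$

*at all active times. The constant $C_h$ depends on $h,V,K$, but not on $\delta$.*

*Proof.* Let $\theta_r$ be a $K$-Lipschitz reference, lifted to $\mathbb R^6$ and equal to $\theta_0$ for $t\le0$. For $0<\nu\le\delta$, define

$$\theta_d(t)=\frac1\nu\int_{t-\nu}^t\theta_r(s)\,ds,\qquad z=(\dot\theta-\dot\theta_d)+(\theta-\theta_d),\qquad \tau=-\frac{z}{\nu^2-|z|^2}.$$

Then $|\dot\theta_d|\le K$, $|\ddot\theta_d|\le2K/\nu$ and $z(0)=0$. While $|z|<\nu$, the definition of $z$ gives $|\theta-\theta_d|\le\nu$ and $|\dot\theta|\le K+2\nu$. Hence, for constants $a,b>0$ independent of the reference,

$$z^{\mathsf T}\dot z\le-\frac{a|z|^2}{\nu^2-|z|^2}+b|z|.$$

The right side is negative near $|z|=\nu$. Thus $|z|$ stays uniformly below $\nu$, the solution is global, the torque is bounded, and $|\theta-\theta_r|\le(K+1)\nu$.

Initially, let $\theta_r$ visit the grid $\theta_0+\{-\delta,0,\delta\}^6$ and return to $\theta_0$, in time $t_c=O(\delta/K)$. Interpolation on this grid by the functions in Property 1 is uniquely solvable, and it remains so for all sufficiently close nodes. For small $\nu$, chosen independently of the arm, the measured pairs $(\theta,h(\theta))$ therefore determine $h$ exactly. During this phase, $e\le VT+O(\delta)$.

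For the identified $h$, select a controller of rate $K$ that guarantees $e_T\le E(K)+\delta$, and let $\vartheta$ be its output. Set $\theta_r(t)=\vartheta(t-t_c)$ for $t\ge t_c$. At active times,

$$e\le VT+E(K)+\delta+Vt_c+\operatorname{Lip}(h)(K+1)\nu.\qquad ∎$$

Theorems 2 and 3 are existence results. No claim is made about computational cost or measurement noise.

### E. Error Floor Analysis

Let $\mathcal L$ be the four-dimensional manifold of oriented lines. Up to the choice of tool frame, an arm is specified by its six axes at $\theta=0$, that is, by a point of $\mathcal L^6$.

**Theorem 4.** *For every arm outside a semialgebraic subset of $\mathcal L^6$ of dimension at most $23$, there are $\varepsilon_0>0$ and a hand path of finite length in $W$ that no continuous joint trajectory follows with error less than $\varepsilon_0$. In particular, $E_\infty>0$ for every $\theta_0$ with $h(\theta_0)\in W$.*

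*Proof.* A singular configuration is a *fold* if the Jacobian has rank five and the second derivative along its kernel is not in its range. By the Morse lemma with parameters, $h$ has the local form $(x,u)\mapsto(x,u^2)$ there, with $x\in\mathbb R^5$. Appendix B shows that, outside an exceptional set of arms as stated, the closed set $\mathcal N$ of singular configurations that are not folds has dimension at most four. Fix such an arm.

*Every regular region ends at a fold.* Put $\mathcal O=h^{-1}(\operatorname{int}W)$. Let $\mathcal A$ be a component of the regular configurations in $\mathcal O$, and let $\mathcal O_0$ be the component of $\mathcal O$ containing it. Suppose $\partial\mathcal A\cap\mathcal O$ contains no fold. Then $\mathcal A$ is open and closed in the connected set $\mathcal O_0\setminus\mathcal N$, so the two are equal. Consequently, the Jacobian determinant does not change sign on $\mathcal O_0$.

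Let $\omega$ be the volume form of $SO(3)$. By Property 2, $R^*\omega=d\alpha$ for some two-form $\alpha$. Choose a nonnegative three-form $\beta$ that is compactly supported in the open position ball and positive somewhere on $p(\mathcal A)$. Stokes' theorem gives the contradiction

$$0\ne\int_{\mathcal O_0}p^*\beta\wedge R^*\omega=-\int_{\mathcal O_0}d(p^*\beta\wedge\alpha)=0.$$

*Construction of the path.* Call a segment *regular* if it is $\varepsilon$-regular for some $\varepsilon>0$. Since the sets of critical values are compact, this means that $\mathbf 1$ is a regular value of the three maps in the definition. For all small $\varepsilon$, the links are the arcs of $\Gamma$ that join the two ends of the segment.

If $v$ is a regular value of $h$, then $\operatorname{cay}(s\xi)v$, $0\le s\le1$, is regular for almost every $\xi$. This follows from parametric transversality: variations of $\xi$ give a submersion when $s>0$, and variations of $\theta$ do so when $s=0$ and $h(\theta)=v$.

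Let $v\in\operatorname{int}W$ be a regular value and let $\theta\in h^{-1}(v)$. Join $\theta$, through regular configurations in $\mathcal O$, to a point close to a fold. Approximate the image of this path by a chain of regular segments starting at $v$. If the approximation is close enough, the chain has an exact lift from $\theta$ through regular configurations, and this lift gives its successive links.

Append a short regular segment along which the last target coordinate of the fold chart decreases strictly from positive to negative. The arc of $\Gamma$ that starts at the lifted endpoint turns back at the fold. Hence $\theta$ has no sequence of links along the whole chain.

As in Step 3 of Theorem 1, concatenating at most $N$ such chains eliminates all points of $h^{-1}(v)$. Choose $\varepsilon_0$ so that all segments used are $\varepsilon_0$-regular, and apply Lemma 2. If $h^{-1}(v)$ is empty, the pose $v$ itself suffices. ∎

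## IV. Example

The rate $V/K$ is attained by a standard industrial design. Let the last three joints form the orthogonal spherical wrist $R_z(\theta_4)R_y(\theta_5)R_z(\theta_6)$, with the tool point at the wrist center. Suppose that the first three joints have a continuous inverse kinematic function $\phi$ on the closed position ball $P$, and that $\theta_0\in Q_*=\phi(P)\times\mathbb T^3$. Then $h_*=h|_{Q_*}$ maps the compact set $Q_*$ onto $W$.

Let $\mathcal B\subset W$ be connected and relatively open, and let $O$ be a component of $h_*^{-1}(\mathcal B)$. Its image is closed in $\mathcal B$ by properness. It is also open. At points with $\sin\theta_5\ne0$, the map $h_*$ is a local homeomorphism. At a point with $\sin\theta_5=0$, the entire fiber of $h_*$ is one circle and therefore lies in $O$. The open set $W\setminus h_*(Q_*\setminus O)$ then contains the image of that point and is contained in $h_*(O)$. Hence $h_*(O)=\mathcal B$.

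Apply this with $\mathcal B=W\cap B(y_T(t_k),2V\Delta)$, where $\Delta=\ell/K$. Any configuration in $Q_*$ over $y_T(t_k)$ can be joined to one over $y_T(t_{k+1})$ within the preimage of that ball. Traversing short connecting paths one period late, as in Theorem 2, gives $e_T\le4V\Delta$. Therefore $E_\infty=0$ and

$$\frac{cV}{K}\le E(K)\le\frac{4\ell V}{K},\qquad K\ge V.$$

The optimal margin of this arm, when it is below $\pi$, is thus $V\big(T+\Theta(1/K)\big)$. By Theorem 1, no six-joint geometry improves $E(K)$ by more than an absolute factor. By Theorem 4, almost every perturbation of its axes, however small, introduces a positive error floor.

## V. Conclusion

In this paper, a lower bound of order $V/K$, for $K\ge V$, is proved for full-pose synchronization by six-joint arms. It is uniform over all geometries and holds even when the hand motion is known in advance. With unlimited joint rotation and exact measurements, the optimal margin under delay is $VT+\Theta(E_\infty+V/K)$ whenever it is below $\pi$, and it can be approached without a prior robot model. The lower bound concerns tasks that require all orientations or all tool directions, so it does not apply to the position-only task of [1]. The constant produced by the proof is small, and its best value remains open.

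## Appendix A: Development of the Topological Obstruction

*Proof of Lemma 3.* The argument is a discrete form of the transfer for ramified coverings [19]. Suppose that the assignment exists.

For a simplex $\sigma$ of the triangulation, consider the part of the covering that lies over the $1$-skeleton of $\sigma$. Span an abstract full simplex on the vertex set of each of its components, and let $\Sigma_\sigma$ be the disjoint union of these simplices. Then $\Sigma_\sigma$ has no homology in positive degrees, and $\Sigma_{\sigma'}\subset\Sigma_\sigma$ for each face $\sigma'$ of $\sigma$. Put $\Sigma=\bigcup_\sigma\Sigma_\sigma$. The covering projection extends to a simplicial map $\Pi:\Sigma\to SO(3)$.

Define a chain map $f$, with $f(\sigma)$ supported in $\Sigma_\sigma$, as follows. For a vertex or an oriented edge, take the sum of its $m$ lifts. For $\dim\sigma=2$, and then for $\dim\sigma=3$, the chain $f(\partial\sigma)$ is a cycle of positive degree in $\Sigma_\sigma$. Choose $f(\sigma)$ there with this boundary.

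The chain $\Pi_\#f(\sigma)$ is supported in $\sigma$, so it is a multiple of $\sigma$. Taking boundaries shows inductively that it equals $m\sigma$. Applying $f$ to the fundamental cycle gives a class $\zeta\in H_3(\Sigma;\mathbb Z)$ with

$$\Pi_*\zeta=m[SO(3)]\ne0.$$

Each component used above has at most $4N$ vertices, so its assigned points have diameter at most $12N\eta=2/7$. Hence $\vartheta$ extends, affinely on each simplex, to a continuous map $\Theta:\Sigma\to\mathbb T^6$. Comparison with a vertex of the simplex gives

$$\angle(R\circ\Theta,\Pi)\le3\cdot\tfrac27+3\eta+3\eta\le1<\pi.$$

The two maps are therefore homotopic along shortest geodesics. Property 2 yields $\Pi_*\zeta=R_*\Theta_*\zeta=0$, a contradiction. ∎

## Appendix B: Development of the Dimension Bound

Represent an oriented line by its twist $(a,m)$, where $|a|=1$ and $a\cdot m=0$. Let $\xi_1,\dots,\xi_6$ be the joint twists at $\theta$. With products now taken in $SE(3)$,

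$$h(\theta+tv)h(\theta)^{-1}=\exp\Big(t\sum_iv_i\xi_i+\frac{t^2}{2}\sum_{i<j}v_iv_j[\xi_i,\xi_j]+O(t^3)\Big).$$

The configuration is singular exactly when some nonzero covector $w(a,m)=w_1\cdot a+w_2\cdot m$ annihilates all six twists. It is a fold exactly when their rank is five and

$$q=w\Big(\sum_{i<j}v_iv_j[\xi_i,\xi_j]\Big)\ne0$$

for a nonzero relation $\sum_iv_i\xi_i=0$. Let $\mathcal D\subset\mathcal L^6$ be the set of singular sextuples that are not folds. It is shown that $\dim\mathcal D\le22$.

For each $w\ne0$, the set $\mathcal L_w$ of lines annihilated by $w$ has dimension at most three. Up to scale, the covectors with $w_1\cdot w_2=0$ form a four-dimensional family. They contribute dimension at most $4+18=22$.

Every other covector is brought, by a rigid motion and scaling, to the form $w=m_3-ka_3$ with $k\ne0$. Then $\mathcal L_w$ is an affine line bundle over $S^2\setminus\{\pm\mathbf e_3\}$, so $\mathcal L_w^6$ is a connected analytic manifold of dimension $18$. Express the twists in a basis of $\ker w$, and take $v$ to be the vector of signed $5\times5$ minors. Then $q$ is analytic on $\mathcal L_w^6$ and vanishes exactly on $\mathcal D\cap\mathcal L_w^6$.

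The function $q$ is not identically zero. Indeed, take

$$\xi_1=(\mathbf e_1,0),\qquad \xi_2=(\mathbf e_2,0),\qquad \xi_3=\tfrac1{\sqrt2}(\xi_1+\xi_2),$$

$$\xi_4=(\mathbf e_1,\mathbf e_2),\qquad \xi_5=(\mathbf e_2,\mathbf e_1),\qquad \xi_6=\tfrac1{\sqrt2}\big(\mathbf e_1+\mathbf e_3,\ k(\mathbf e_3-\mathbf e_1)\big).$$

These twists have rank five, and $v$ is proportional to $(1,1,-\sqrt2,0,0,0)$. Thus $q$ is a nonzero multiple of $w([\xi_1,\xi_2])=w(\mathbf e_3,0)=-k$. The zero set of $q$ therefore has dimension at most $17$, and these covectors contribute at most $5+17=22$.

Finally, the map that sends a pair (arm, $\theta$) to the pair (axes at $\theta$, $\theta$) is a semialgebraic bijection of $\mathcal L^6\times\mathbb T^6$. The pairs with $\theta\in\mathcal N$ therefore form a set of dimension at most $22+6=28$. By the fiber dimension formula [15], the arms with $\dim\mathcal N\ge5$ form a semialgebraic set of dimension at most $23$. ∎
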